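# Approximating the κ-grouping influence with t-hop group faith

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Group buying; Approximation threshold; Weak submodularity

## Abstract

In online group buying, an influenced person can buy only together with enough like-minded partners. Rao et al. modeled this as the κ-grouping joining influence maximization (κ-GJIM) problem, and suggested letting two people group directly when they are at most $t$ hops apart. We ask how large $t$ must be for the problem to become approximable. Fix $L,\kappa\ge2$ and $t\ge1$, let every person want one of $L$ items, and let the budget be $k\ge\kappa$. For $t>(L-1)(\kappa-1)$ we give a constant-factor approximation. For every smaller $t$ we rule out even the ratio $2^{-(\log n)^{1-\epsilon}}$, assuming the randomized Almost-Exponential Time Hypothesis. Above the threshold, put $\rho=1-(L-1)(\kappa-1)/(t+\kappa-1)$ and allow an additive error $O(k)$. Under the same hypothesis, the best ratio lies between $\rho/5$ and $\rho$, and it equals $\rho$ when $\rho\le10^{-4}$.

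## 1. Introduction

A group coupon is useless to a shopper who cannot find partners. A seller who advertises it through a social network must therefore reach people who want the same item and who trust each other. Rao et al. [11] described this by a labeled-faith graph. Each person is labeled with an item, and in their concrete rule $\gamma^t$ two people have group faith if their social distance is at most $t$. The κ-GJIM problem asks for $k$ seeds that maximize the expected number of people in groups of size at least $\kappa$.

Under this rule, faith and influence travel over the same network, so a cascade creates some of the partners that it needs. Consider two items, $\kappa=3$, and a chain of friends labeled $AABBAABB\cdots$. With $t=2$, the whole chain can be influenced and nobody can buy. With $t=3$, our Lemma 4 shows that every labeling of every large connected cascade lets about a third of its members, or more, buy. This suggests a question: **how far must faith reach before good seeds can be found efficiently?**

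Suppose that every node has one of $L$ labels, that $L,\kappa\ge2$ and $t$ are fixed, and that $k\ge\kappa$. Our algorithms are unconditional. Our hardness results assume the randomized Almost-Exponential Time Hypothesis (Almost-ETH). The contributions are as follows.

1. A constant-factor approximation exists if and only if $t>(L-1)(\kappa-1)$. Above this threshold we obtain the ratio $(1-o(1))/(2L\kappa)$, and a constant factor more seeds achieves $1-\epsilon$ of the optimum. For smaller $t$, the ratio $2^{-(\log n)^{1-\epsilon}}$ is impossible even with a constant factor more seeds.
2. Above the threshold, the objective is weakly submodular up to an additive term. With additive error $O(k)$, greedy hill-climbing has ratio at least $\rho/5$ and no polynomial-time algorithm has ratio above $\rho$, where
$$\rho=1-\frac{(L-1)(\kappa-1)}{t+\kappa-1}.$$
3. If $0<\rho\le10^{-4}$, a two-stage algorithm attains $\rho$, again with additive error $O(k)$. Thus, for $L\ge20000$, the optimal such ratio at the first approximable value of $t$ is exactly $\kappa/(L(\kappa-1)+1)$.

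Section 2 reviews related work, and Section 3 gives the model. Section 4 formulates the problem and proves hardness. Section 5 bounds the number of joiners in a cascade. Section 6 presents the algorithms, and Section 7 concludes.

## 2. Related work

We discuss variants of influence maximization first and optimization methods second.

Kempe et al. [8] showed that the ordinary spread is submodular. The closest work to ours is [11], which proves that κ-GJIM is NP-hard and that its objective is neither submodular nor supermodular. Its algorithms have no a priori ratio, and it does not study the dependence on $t$. We know of no published constant-factor guarantee for the problem. Zhu et al. [15] consider groups that are fixed in advance, and Schoenebeck and Tao [12] prove strong hardness for non-submodular diffusion. Reductions from Densest $k$-Subgraph have been used for activity maximization [13] and for balancing campaigns [1]. The latter problem also changes from approximable [6] to hard [1] as a parameter varies, there the number of campaigns that a user must see.

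Das and Kempe [2] introduced the submodularity ratio $\beta$ and proved the greedy bound $1-e^{-\beta}$. Harshaw et al. [7] showed that this bound is optimal in the value-oracle model. Our two-stage algorithm goes beyond the greedy bound by using the structure of cascades. It borrows concave relaxation with independent rounding [3], Frank–Wolfe steps [5], and the use of a surrogate objective [4,7]. Finally, a labeling without groups is a clustered colouring of the $t$-th power of the network; see [14,9] for that subject. Colouring a path by repeated blocks is a standard construction. We need quantitative bounds for the case where no clustered colouring exists.

## 3. Model

Let $G=(V,E)$ be an undirected social network with $n$ nodes. Influence follows the Independent Cascade model on arcs whose ends are adjacent in $G$, with probabilities in $[0,1]$. A live-edge graph $g$ keeps each arc independently with its probability. Let $g_S$ be the set of nodes reachable from $S$ in $g$, and let $\sigma(S)=\mathbb E|g_S|$.

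Every node has a label in $\{1,\dots,L\}$. Two nodes have *group faith* if their distance in $G$ is at most $t$. As in [11], the path between them may pass through inactive nodes.

**Definition 1.** For $A\subseteq V$, link two nodes of $A$ if they have the same label and have group faith. The resulting components are the **clusters** of $A$, that is, its maximal potential groups. A cluster is **small** if it has fewer than $\kappa$ nodes. The nodes of the other clusters are the **joiners**, and they form the set $J(A)$.

Clearly $A\subseteq A'$ implies $J(A)\subseteq J(A')$. Throughout, $L,\kappa\ge2$ and $t\ge1$ are constants, on which $O(\cdot)$ may depend. We write
$$q=\kappa-1,\qquad a=(L-1)q,\qquad w=t+q,\qquad \mu=w-a,\qquad \rho=\mu/w .$$

## 4. Problem formulation and hardness

**Definition 2.** Given a budget $k$ with $\kappa\le k\le n$, the κ-GJIM problem is to maximize $\sigma_\kappa(S)=\mathbb E|J(g_S)|$ over $|S|\le k$. Let OPT be the maximum. A randomized polynomial-time algorithm has **asymptotic ratio** $r$ if, for some constant $C$, its output satisfies $\mathbb E\,\sigma_\kappa(S)\ge r\cdot\mathrm{OPT}-Ck$ on every instance. It has **ratio** $r$ if we can take $C=0$.

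The additive term is negligible when each seed brings in many buyers. Randomized Almost-ETH states that, for every $\eta>0$, no randomized algorithm decides 3SAT on $N$ variables in time $O(2^{N^{1-\eta}})$.

**Lemma 1** (Manurangsi [10, Theorem 1]). *Assume randomized Almost-ETH and fix $\eta\in(0,1)$. Given an $N$-node graph $\Gamma$ and an integer $K$, no randomized polynomial-time algorithm distinguishes the following cases.*

- *Yes: $\Gamma$ contains a $K$-clique.*
- *No: every $K$ nodes span at most $\delta\binom K2$ edges, where $\delta=2^{-(\log N)^{1-\eta}}$.*

The statement in [10] concerns deterministic algorithms. Its reduction is deterministic, so it also gives this randomized form.

**Theorem 1.** *Assume randomized Almost-ETH, and fix $\epsilon\in(0,1)$ and $\lambda\ge1$. Consider algorithms that may use $\lambda k$ seeds and are compared with the optimum for $k$ seeds.*

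1. *If $t\le a$, none has asymptotic ratio $2^{-(\log n)^{1-\epsilon}}$.*
2. *If $t>a$, none has a constant asymptotic ratio greater than $\lambda\rho$.*

**Proof.** Take an instance $(\Gamma,K)$ of Lemma 1 with $\eta=\epsilon/2$ and node set $U$. We may assume that $K\ge\kappa$ and that $N$ is large.

Form a word from a block of label 1 followed by a block of length $q$ for each other label. The first block has length $q$ if $t\le a$, and length $\mu$ otherwise. An *arm* is a path labeled by $N^2$ repetitions of this word, so it has $m=\Theta(N^2)$ nodes. If $t\le a$, consecutive blocks of the same label have $a\ge t$ nodes between them. If $t>a$, consecutive blocks of a label other than 1 have $t$ nodes between them. So in an isolated arm, all but $\theta m$ nodes lie in blocks that are small clusters, where $\theta=0$ and $\theta=\rho$ respectively.

Each $u\in U$ owns $N$ *modules*. A module is built as follows.

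- It has an arm, with arcs of probability 1 from $u$ to its first node and onward along it.
- It has $L$ *hubs*, one of each label. Each hub is connected to every node of its label on the arm by a private path of $t$ edges. These *connectors* carry no influence.
- Each neighbour of $u$ in $\Gamma$ has an arc of probability $p=\min\{1,\lceil\ln N\rceil/(K-1)\}$ to each hub.

The network $G$ consists of these edges only. The nodes of $U$ and the inner nodes of connectors get label 1. Then $n=\Theta(N^4)$. Put $k=K$ and $M=KNm$.

In the Yes case, seed the clique. Each hub in a module of a seed is active with probability $1-(1-p)^{K-1}\ge1-1/N$. An active hub makes all nodes of its label on the arm joiners. Hence $\mathrm{OPT}\ge(1-1/N)M$.

In the No case, let $|S|\le\lambda K$. The set $U$, the hubs, and the modules that contain a seed have $O(M/N)$ nodes in total. Consider any other module. No inner node of its connectors is active, and its arm is active only if its owner $u$ is in $S$.

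Suppose that none of its hubs is active. A path of at most $t$ edges that starts beyond position $t$ of the arm cannot reach $u$, and it can reach a hub only at its end. So it meets no active node outside the arm and provides no shortcut. The small blocks beyond position $t$ therefore remain small clusters, and the arm has at most $\theta m+w$ joiners.

Some hub of the module is active with probability at most $Lp$ times the degree of $u$ in $\Gamma[S\cap U]$. These degrees sum to at most $\delta\lambda^2K^2$. This follows by padding $S\cap U$ to $K$ nodes or by averaging over its $K$-subsets. Altogether,
$$\sigma_\kappa(S)\le\big(\lambda\theta+O(\delta\ln N+1/N)\big)M .$$

The error term in parentheses is $o(2^{-(\log n)^{1-\epsilon}})$, and $Ck=O(M/N^3)$. So an algorithm excluded by the theorem would have, in the Yes case, an expected value exceeding this bound by at least 1. Values lie in $[0,n]$. Polynomially many runs of the algorithm and the cascade would therefore distinguish the two cases. □

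## 5. Bounds for the joiners in a cascade

From now on $t>a$. Hence $\mu\ge\kappa$ and $w>Lq$.

We regard a labeled tree $T$ as a network of its own in which all nodes are active. For $R\subseteq T$, let $j(R)$ count the joiners of $T$ that lie in $R$. The **deficiency** of $T$ is
$$d(T)=\sum_{C\text{ a small cluster of }T}(q-|C|).$$
It will bound the gain that several seeds can achieve together but none can achieve alone.

### 5.1. A bound for every radius above the threshold

Call a label *heavy* in a subtree if it occurs there at least $\kappa$ times.

**Lemma 2.** *In a subtree with at most $w$ nodes, all nodes with a heavy label are joiners.*

**Proof.** At most $w-\kappa=t-1$ nodes have other labels. Along any path of the subtree, consecutive nodes with the heavy label are thus at distance at most $t$. So all of them lie in one cluster. □

**Lemma 3.** *A subtree $R$ has $j(R)\ge\mu$ in each of the following cases.*

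1. *$R$ meets two clusters with the same label.*
2. *$R$ meets at least $L$ small clusters, and $T$ has a joiner.*

**Proof.** In case 1, a path between the two clusters contains $t$ consecutive nodes without their label. Since $t>a$, another label is heavy on these nodes. By Lemma 2, at most $(L-2)q$ of them are non-joiners. This leaves at least $t-(L-2)q=\mu$ joiners.

In case 2, suppose that case 1 does not apply. Then $R$ meets exactly one cluster of each label, and all these clusters are small. So $|R|\le Lq$. Extend $R$ to a subtree with $\min\{|T|,Lq+1\}\le w$ nodes. This subtree has a heavy label, either by counting or because it equals $T$. That label has a non-joiner in $R$, contradicting Lemma 2. □

Put $h=\lfloor\mu/2\rfloor$ and $\beta=h/(h+a)$. Since $h\ge\mu/3$ and $h\ge q/2$, we have
$$\beta\ge\rho/3\qquad\text{and}\qquad \beta\ge1/(2L-1).\tag{1}$$

**Lemma 4.** *Every labeled tree satisfies $j(T)\ge\beta\,(|T|+d(T)-Lq)$.*

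**Proof.** Mark one node in each small cluster, and let $s(R)$ count the marks in $R$. Then $|T|+d(T)=j(T)+qs(T)$. If $T$ has no joiner, Lemma 3 gives $s(T)\le L$ and we are done.

Otherwise root $T$. We show by induction on $|R|$ that every subtree $R$ containing the root satisfies
$$(L-1)\,j(R)\ge h\,(s(R)-L+1).\tag{2}$$
We may assume $s(R)\ge L$. A *branch* is a node together with its descendants in $R$. If some branch $B$ has $(L-1)j(B)\ge hs(B)$, then either $B=R$, or we delete $B$ and apply induction.

Suppose that there is no such branch. Then a union of disjoint branches with at most $L-1$ marks has at most $h-1$ joiners. Let $v$ be a lowest node whose branch has at least $L$ marks. Choose a minimal family of branches at children of $v$ which, together with $v$, has at least $L$ marks. The family is nonempty because $L\ge2$. Any one member has at most $L-1$ marks by the choice of $v$. The remaining members together have at most $L-1$ marks by minimality. So the family and $v$ form a subtree with at most $2(h-1)+1<\mu$ joiners, contradicting Lemma 3.

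Multiplying (2) for $R=T$ by $q$ gives $(a+h)j(T)\ge h\,(j(T)+qs(T)-a)$, and the lemma follows. □

### 5.2. The exact bound near the threshold

For small $\rho$, the arms of Theorem 1 have asymptotically the fewest joiners among all trees. Moreover, any deficiency forces more joiners.

**Lemma 5.** *If $\rho\le10^{-4}$, every labeled tree satisfies $j(T)\ge\rho|T|+8\rho\,d(T)-w$.*

**Proof.** We have $q<\mu\le10^{-4}w$, so $w\ge20000$ and $t\ge0.9999w$. Put $\ell=\lfloor2t/5\rfloor$. Then
$$3\ell-w\ge w/6,\qquad 2(t-\ell)-w\ge w/6,\qquad \ell+1+w\le 8t/5 .$$

Root $T$. Let $H$ be the subtree formed by the root and all nodes that have a descendant at distance $\ell$. Every node of $T$ is within distance $\ell$ of $H$. Let $b$ be the number of leaves of $H$, meaning its nodes with no child in $H$.

The root, the leaves of $H$, and the nodes with at least two children in $H$ are *junctions*. They divide $H$ into at most $2b$ paths, called *chains*. Deleting $\ell+1$ nodes from each end of a chain leaves its possibly empty *core*. The cores are disjoint, and their nodes are farther than $\ell$ from every junction.

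*Step 1: joiners near junctions.* Suppose $b\ge3$. Below each leaf of $H$ choose a descendant at distance $\ell$. List these nodes in depth-first order and form $\lfloor b/3\rfloor$ disjoint consecutive triples. The median of a triple is a junction at distance at least $\ell$ from all three of its nodes.

Take the first $\ell$ edges from the median toward each of the three. They form a subtree of diameter $2\ell\le t$, which therefore has at most $Lq<w$ non-joiners. So at least $3\ell-w\ge w/6$ of its edges have a joiner as their lower endpoint. The nodes below an edge form an interval in depth-first order, so an edge is used by at most two triples. Hence at least $(b-2)w/36$ joiners lie outside the cores. This bound is trivial for $b\le2$.

*Step 2: assigning the small clusters.* For each small cluster $C$, fix $y_C\in C$ and $z_C\in H$ at distance at most $\ell$ from each other. Assign $C$ to a core $P$ if $z_C$ lies in $P$ and has at least $w$ nodes of $P$ on each side.

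If $C$ is unassigned, then $z_C$ is among the $\ell+1+w$ nodes at one end of a chain. These at most $4b$ end segments can be covered by $32b$ paths of length at most $t/5$. If $z_C$ and $z_{C'}$ lie on one such path, then $y_C$ and $y_{C'}$ are within distance $2\ell+t/5\le t$. So distinct such clusters have distinct labels, and at most $32Lb$ clusters are unassigned.

*Step 3: joiners in a core.* Fix a core $P$. A *window* is a subpath $Q\subseteq P$ with $w$ nodes. It *sees* a cluster $C$ assigned to $P$ if $z_C$ lies in $Q$ within distance $t-\ell$ of both its ends. Each assigned cluster is seen by $2(t-\ell)-w+2\ge w/6$ windows.

If $Q$ sees $C$, then $y_C$ is within distance $t$ of every node of $Q$. So all nodes of $Q$ with the label of $C$ belong to $C$. If $Q$ also sees $C'\ne C$, then the distance between $y_C$ and $y_{C'}$ is at most $2\ell+2(t-\ell)-(w-1)\le t$. So the labels of $C$ and $C'$ differ.

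Since $w>Lq$, the window has a heavy label, and this is not the label of a seen cluster. By Lemma 2, it contributes no non-joiner to $Q$. Each of the other $L-1$ labels contributes at most $q$, and the label of a seen cluster $C$ contributes at most $|C\cap P|$. Therefore
$$j(Q)\ge\mu+\sum_{C\text{ seen by }Q}(q-|C\cap P|).$$
There are at least $|P|-w$ windows, and each node lies in at most $w$ of them. Summing over the windows gives
$$j(P)\ge\rho|P|-\mu+\frac16\sum_{C}(q-|C\cap P|),$$
where $C$ ranges over the clusters assigned to $P$. Now use $|P|\ge j(P)+\sum_C|C\cap P|$, the identity $q-|C\cap P|=(q-|C|)+|C\setminus P|$, and $1/6\ge8\rho$. We get
$$(1-\rho)\,j(P)\ge\rho\sum_{C}\big(|C|+8(q-|C|)\big)-\mu.\tag{3}$$

*Step 4: summing up.* Over all small clusters, the terms $|C|+8(q-|C|)$ sum to $|T|-j(T)+8d(T)$. The unassigned clusters account for at most $256Lqb\le256wb$ of this sum. Adding (3) over the cores and using Step 1, we obtain
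$$(1-\rho)\,j(T)\ge\rho\big(|T|-j(T)+8d(T)\big)-258\mu b+\frac{bw}{37}-\frac w{18}.$$
Since $258\mu\le w/37$, the lemma follows. □

### 5.3. Marginal gains

Fix $g$ and two seed sets $S,X$. Order $X$, and for $x\in X$ let $T_x$ consist of the nodes reached from $x$ but not from $S$ or an earlier node of $X$. These sets partition $g_{S\cup X}\setminus g_S$. A live path from $x$ to a node of $T_x$ stays inside $T_x$. So each nonempty $T_x$ has a spanning tree in $G$, which we also call $T_x$. Distances in $G$ are no larger than distances in this tree. Hence its joiners are joiners of every set that contains it.

Put $A=g_S$. Let $\nu$ count the nodes of $A\setminus J(A)$ that are joiners of $g_{S\cup X}$. Let $\nu_x$ count the nodes of $A\setminus J(A)$ that are joiners of $A\cup T_x$.

**Lemma 6.** *We have $|J(g_{S\cup\{x\}})|-|J(A)|\ge\nu_x+j(T_x)$ and $\nu\le\sum_{x\in X}(\nu_x+d(T_x))$.*

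**Proof.** The first inequality holds because $g_{S\cup\{x\}}\supseteq A\cup T_x$.

For the second, take a node $y$ counted by $\nu$. Its cluster in $A$ grows, so it is linked to a cluster $C$ of some tree $T_x$. Thus $y$ and $C$ lie in one cluster of $A\cup T_x$. If that cluster is not small, then $\nu_x$ counts $y$. Otherwise $C$ is small, and that cluster contains at most $q-|C|$ nodes of $A$. Charge these nodes to $C$. □

Write $\Delta_xf(S)=f(S\cup\{x\})-f(S)$.

**Theorem 2.** *If $t>a$, then for all $S,X\subseteq V$,*
$$\sum_{x\in X}\Delta_x\sigma_\kappa(S)\ge\beta\big(\sigma_\kappa(S\cup X)-\sigma_\kappa(S)-Lq|X|\big).$$

**Proof.** By Lemmas 6 and 4, for every $g$,
$$|J(g_{S\cup X})|-|J(A)|\le\sum_{x}\big(\nu_x+d(T_x)+|T_x|\big)\le\frac1\beta\sum_x\big(\nu_x+j(T_x)\big)+Lq|X| .$$
Apply the first inequality of Lemma 6 and take expectations. □

## 6. Algorithms

We first sample $n^5$ live-edge graphs and replace the distribution of $g$ by the uniform distribution on the samples. All expectations over $g$ can then be computed exactly. Section 5 still applies, since its inequalities hold for each $g$.

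By Hoeffding's inequality, this changes every value $\sigma_\kappa(S)$ by at most $1/n$, except with probability $2^{n+1}e^{-2n}$. The expected loss is thus $O(1/n)$. Since $k\ge\kappa$, either $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge\kappa$, so the relative loss is also $O(1/n)$. We omit it from the calculations.

### 6.1. Greedy hill-climbing

*Greedy* repeatedly adds a node with the largest marginal gain for $\sigma_\kappa$. Ties may be broken arbitrarily, so this includes the selection rule of Algorithm 3 in [11].

*Direct seeding* with budget $k'\ge\kappa$ goes through the clusters of $V$ that are not small, and seeds each one entirely while it fits. At the first cluster that does not fit, it spends the remaining budget on a linked part of that cluster, provided at least $\kappa$ seeds remain. Then it stops. All its seeds are joiners. It seeds either all of $J(V)$, or at least $\max\{\kappa,k'-q\}\ge k'/2$ nodes. So its value is at least $\min\{\mathrm{OPT},k'/2\}$.

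**Theorem 3.** *Let $t>a$.*

1. *Greedy has asymptotic ratio $1-e^{-\beta}\ge\rho/5$.*
2. *The better of greedy and direct seeding has ratio $(1-o(1))/(2L\kappa)$.*
3. *For $\epsilon\in(0,1)$, the better of the two with $\lceil4L\kappa k/\epsilon\rceil$ seeds has expected value at least $(1-\epsilon-o(1))\,\mathrm{OPT}$.*

**Proof.** We follow the analysis of [2]. Apply Theorem 2 with an optimal set as $X$. Each greedy step gains at least $(\beta/k)(\mathrm{OPT}-Lqk-\sigma_\kappa(S))$. So after $k'$ steps,
$$\sigma_\kappa(S)\ge(1-e^{-\beta k'/k})(\mathrm{OPT}-Lqk).\tag{4}$$
Part 1 follows from (1) and $1-e^{-\beta}\ge(1-1/e)\beta$.

For part 2, let ALG be the better value. Either $\mathrm{ALG}=\mathrm{OPT}$ or $k\le2\,\mathrm{ALG}$. By (1), we have $1/(1-e^{-\beta})\le1+1/\beta\le2L$. In the second case, (4) therefore gives $\mathrm{OPT}\le2L\cdot\mathrm{ALG}+Lqk\le2L\kappa\cdot\mathrm{ALG}$.

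For part 3, direct seeding attains OPT if $\mathrm{OPT}\le2Lqk/\epsilon$. Otherwise $Lqk\le\epsilon\,\mathrm{OPT}/2$. Since $\beta k'/k\ge4/\epsilon$, inequality (4) gives at least $(1-\epsilon/4)(1-\epsilon/2)\,\mathrm{OPT}$. □

### 6.2. An optimal algorithm near the threshold

Let $\rho\le10^{-4}$. Using Lemma 5 in place of Lemma 4 would give greedy the asymptotic ratio $1-e^{-\rho}$. The following algorithm reaches $\rho$.

Put $k_0=\lfloor k/2\rfloor$ and $k_1=k-k_0$. For a distribution $\pi$ on $V$, let $z_v$ be the $\pi$-measure of the nodes that reach $v$ in $g$. Let $f(z)=1-(1-z)^{k_0}$. The expected spread of $k_0$ independent draws from $\pi$ is the concave function $F(\pi)=\mathbb E\sum_vf(z_v)$.

**Algorithm 1: Two-stage seeding.**

1. Start from the uniform distribution $\pi$. While some node $x$ has $\langle\nabla F(\pi),\mathbf 1_x-\pi\rangle>1$, replace $\pi$ by $\pi+(\mathbf 1_x-\pi)/(nk^2)$.
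2. Let $S_0$ consist of $k_0$ independent draws from $\pi$.
3. For $i=1,\dots,k_1$, obtain $S_i$ from $S_{i-1}$ by adding a node with the largest marginal gain for $\Psi=\sigma_\kappa+\rho\sigma$. Return $S_{k_1}$.

The second derivative of $F$ in a direction $\mathbf 1_x-\pi$ is at least $-nk^2$. So each update raises $F$ by at least $1/(2nk^2)$. Since $0\le F\le n$, the algorithm runs in polynomial time.

Fix an optimal set $S^*$ of size $k$, and put $A^*=g_{S^*}$ and $J^*=J(A^*)$. Define
$$I(S)=\mathbb E|J^*\setminus g_S|,\qquad W(S)=\mathbb E|(J^*\cap g_S)\setminus J(g_S)|,$$
$$\omega=\mathbb E|A^*\setminus J^*|,\qquad Y(S)=\sigma_\kappa(S)-\rho\sigma(S).$$
Thus $I$ counts the optimal joiners that $S$ leaves inactive, and $W$ counts those that it activates without a group. Applying Lemma 5 to the trees of Section 5.3 gives
$$Y(S')\ge Y(S)-wk\quad\text{for }S\subseteq S',\ |S'|\le k.\tag{5}$$
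In particular, $Y(S')\ge-wk$.

**Lemma 7.** $\mathbb E\,\sigma(S_0)\ge\frac{k_0}{k}\,\mathbb E\,I(S_0)+\omega/4-1$.

**Proof.** Let $\pi^*$ be uniform on $S^*$, with corresponding values $z_v^*$. Then $z_v^*\ge1/k$ for $v\in A^*$. The stopping rule gives $\langle\nabla F(\pi),\pi^*-\pi\rangle\le1$, that is,
$$F(\pi)+1\ge\mathbb E\sum_v\big[f(z_v)+f'(z_v)(z_v^*-z_v)\big].$$
By concavity, each bracket is at least $f(z_v^*)\ge0$. For $v\in A^*\setminus J^*$, this is at least $1-e^{-k_0/k}\ge1-e^{-1/3}>1/4$.

For $v\in J^*$, use $f(z)\ge zf'(z)$ instead. The bracket is then at least $f'(z_v)/k\ge(k_0/k)(1-z_v)^{k_0}$. Given $g$, the factor $(1-z_v)^{k_0}$ is the probability that $S_0$ does not reach $v$. Summing over $v$ proves the lemma. □

**Lemma 8.** *For every $S$ with $|S|\le k$,*
$$\sum_{x\in S^*}\Delta_x\Psi(S)\ge2\rho\big(I(S)+4W(S)\big)-wk,\tag{6}$$
$$I(S)+2W(S)\ge\mathrm{OPT}-2Y(S)-2\rho\omega-2wk.\tag{7}$$

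**Proof.** Use Lemma 6 with $X=S^*$, and then Lemma 5. The left side of (6) is at least
$$\mathbb E\sum_x\big(\nu_x+j(T_x)+\rho|T_x|\big)\ge\mathbb E\sum_x\big(\nu_x+8\rho\,d(T_x)+2\rho|T_x|\big)-wk\ge8\rho\,\mathbb E\nu+2\rho\,\mathbb E|A^*\setminus g_S|-wk .$$
Since $\mathbb E\nu\ge W(S)$ and $J^*\subseteq A^*$, this proves (6).

For (7), put $B=\mathbb E|J(g_S)\cap A^*|$. The set $g_S\setminus A^*$ splits into at most $k$ trees, as in Section 5.3. By Lemma 5, it contains at least $\rho|g_S\setminus A^*|-wk$ joiners of $g_S$. Hence
$$B\le Y(S)+\rho\,\mathbb E|g_S\cap A^*|+wk\le Y(S)+\rho\big(B+W(S)+\omega\big)+wk .$$
As $\rho\le1/2$, this gives $B\le2Y(S)+W(S)+2\rho\omega+2wk$. Finally, $\mathrm{OPT}=\mathbb E|J^*|\le I(S)+W(S)+B$. □

**Theorem 4.** *If $0<\rho\le10^{-4}$, Algorithm 1 has asymptotic ratio $\rho$. Under randomized Almost-ETH, no polynomial-time algorithm has a larger constant asymptotic ratio.*

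**Proof.** Let $S=S_{k_1}$. Let $\bar I$ and $\bar W$ be the averages of $\mathbb E\,I(S_i)$ and $\mathbb E\,W(S_i)$ over $0\le i<k_1$. Adding seeds cannot increase $I$, so $\mathbb E\,I(S_0)\ge\bar I$. Since $\Psi=2\rho\sigma+Y$, Lemma 7 and (5) give
$$\mathbb E\,\Psi(S_0)\ge2\rho\Big(\frac{k_0}k\bar I+\frac\omega4\Big)-O(k).$$
By (6), the greedy steps add at least $2\rho(k_1/k)(\bar I+4\bar W)-wk$ in expectation. As $k_1\ge k/2$, we obtain
$$\mathbb E\,\Psi(S)\ge2\rho\big(\bar I+2\bar W+\omega/4\big)-O(k).$$
Apply (7) to each $S_i$, and use $Y(S_i)\le Y(S)+wk$ from (5). Since $2\rho\le1/4$, the term in $\omega$ is nonnegative and can be dropped. Thus
$$\mathbb E\,\Psi(S)\ge2\rho\,\mathrm{OPT}-4\rho\,\mathbb E\,Y(S)-O(k).$$
Finally, $2\sigma_\kappa=\Psi+Y$ and $Y(S)\ge-wk$. Therefore
$$2\,\mathbb E\,\sigma_\kappa(S)\ge2\rho\,\mathrm{OPT}+(1-4\rho)\,\mathbb E\,Y(S)-O(k)\ge2\rho\,\mathrm{OPT}-O(k).$$
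The matching hardness is Theorem 1 with $\lambda=1$. □

At $t=a+1$ we have $\rho=\kappa/(Lq+1)\le2/L$. So Theorem 4 applies there for every $\kappa$ once $L\ge20000$.

## 7. Conclusions

We studied κ-GJIM with $t$-hop faith on fully labeled networks, for fixed $L,\kappa,t$ and budgets $k\ge\kappa$. Under randomized Almost-ETH, it has a constant-factor approximation exactly when $t>(L-1)(\kappa-1)$. Above this threshold, the best asymptotic ratio lies in $[\rho/5,\rho]$, and it equals $\rho$ when $\rho\le10^{-4}$. The last condition requires many labels, and we have not optimized its constant.

The exact ratio remains open for larger $\rho$, and also when no additive error is allowed. The experiments of [11] use $L=100$ and $t=2$, which is on the hard side of the threshold. Their labels are random, however, whereas Theorem 1 concerns worst-case labels and probabilities.
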